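# The shrinking projection method with nonsummable errors in the absence of fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection method with bounded, possibly nonsummable, errors without assuming that a fixed point exists. For a mapping of type (P) on any closed convex subset of a smooth and uniformly convex Banach space, and for cuts whose depth is capped by a constant, we prove a trichotomy which contains the theorem of Ibaraki and Kajiba for this type. An unbounded iterative sequence determines the minimal displacement vector $v$ by an explicit formula, and it escapes in the direction $-v$ if $v\ne0$. If the space is also uniformly smooth and the errors tend to zero, a second shrinking sequence converges strongly to a generalized fixed point whenever one exists. In such spaces, analogous results hold without the cap for everywhere defined mappings of types (Q) and (R). For an everywhere defined firmly nonexpansive mapping on a Hilbert space, errors with upper limit less than $4\|v\|^2$ force the iterates to grow at least like $\sqrt n$, and their direction then converges at the rate $O(n^{-1/4})$ if $v$ is attained. The constant $4$ and both exponents are optimal.

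*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47H05, 47J25.

*Key Words and Phrases.* Shrinking projection method, error term, minimal displacement vector, generalized projection, type (P), type (Q), type (R).

## 1. Introduction

A mapping $T$ defined on a subset of a real Hilbert space is called firmly nonexpansive if
$$\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle$$
for all $x,y$ in its domain. Metric projections and resolvents of maximal monotone operators belong to this class. A Banach space admits several kinds of resolvents, which lead to the mappings of types (P), (Q), and (R) [2]. The definitions and notation are given in Section 2.

Fixed points of these mappings can be approximated by the shrinking projection method, which is due to Takahashi, Takeuchi, and Kubota [22] and was developed in Banach spaces by Kimura and Takahashi [14]. Kimura [13] showed that the projections may be computed with nonsummable errors, and Ibaraki and Kimura [11] applied his technique to the three types. Our starting point is the following version for the generalized projection.

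**Theorem 1.1 (Ibaraki–Kajiba [10, Theorem 3.1]).** *Suppose that $E$ is smooth and uniformly convex, $C\subset B_r$ is closed and convex, and $T:C\to E$ is of type (P) and has a fixed point. Fix $u\in E$ and numbers $\delta_n\ge0$ with finite upper limit $\delta_0$. If $x_1\in C_1=C$ and*
$$
\begin{aligned}
C_{n+1}&=\{z\in C_n:\langle Tx_n-z,J(x_n-Tx_n)\rangle\ge0\},\\
x_{n+1}&\in\{z\in C_{n+1}:V(z,u)\le V(C_{n+1},u)+\delta_{n+1}\},
\end{aligned}
$$
*then $\limsup_n\|x_n-Tx_n\|\le g_r^{-1}(\delta_0)$. When $\delta_0=0$, one has $x_n\to\Pi_{F(T)}u$.*

Ibaraki and Saejung [12] extended this result to mappings of cutter type. Takeuchi [23] and Ibaraki [9] studied a variant with allowable ranges. These theorems concern mappings which have fixed points. For exact projections, it is known that the lack of a fixed point makes methods of this kind stop or diverge to infinity; see Solodov and Svaiter [21], Bauschke and Combettes [5], Bauschke, Chen, and Wang [4], and, for type (P), Aoyama and Kohsaka [1].

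More is known about Picard iterates. Pazy [17] proved that $T^nx/n\to-v$ for a nonexpansive mapping $T$ on a Hilbert space, where $v$ is the element of least norm in the closure of the range of $I-T$; see [15] for Banach spaces. The points at which $v$ is attained are a standard substitute for fixed points, and they underlie the normal solutions of Bauschke, Hare, and Moursi [6]. To our knowledge, no theorem of Pazy's type has been obtained for the shrinking projection method, even with exact projections in a Hilbert space.

In this paper, we remove both the existence of a fixed point and the boundedness of $C$ from Theorem 1.1. We cap the depth of the cuts by a constant $K$, which changes nothing in the situation of that theorem if $K\ge\operatorname{diam}C$. Theorem 4.2 shows that an unbounded iterative sequence satisfies
$$-\frac{L_n}{\|x_n\|^2}\,x_n\to v,$$
where $L_n$ is the largest amount by which $x_1$ violates one of the first $n$ cuts. Here $v$ is defined through the operator $J(I-T)+N_C$, and it is the usual minimal displacement vector if $T(C)\subset C$.

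When $E$ is also uniformly smooth and $\delta_0=0$, Theorem 4.3 uses the same data to construct a sequence which converges strongly to a generalized fixed point, provided that one exists. This is always the case if $C$ is bounded. Sections 5 and 6 treat mappings of types (Q) and (R) defined on the whole space, for which no cap is needed. Section 7 gives the sharp error threshold and sharp rates for everywhere defined mappings on a Hilbert space. It also shows that $x_n/n$ may tend to $0$ although $v\neq0$, so Pazy's normalization cannot be used here.

## 2. Preliminaries

Throughout, $E$ is a smooth and uniformly convex real Banach space, $u\in E$, and $\{\delta_n\}$ is a bounded nonnegative sequence with $\delta_0=\limsup_n\delta_n$. We write $B_r=\{x\in E:\|x\|\le r\}$ and denote the fixed point set of $T$ by $F(T)$. The normalized duality mapping $J:E\to E^*$ is a norm-to-weak continuous bijection. It is a homeomorphism if $E$ is uniformly smooth.

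A mapping $T:C\to E$ is of type (P), (Q), or (R) if it satisfies, respectively,
$$
\begin{aligned}
\langle Tx-Ty,J(x-Tx)-J(y-Ty)\rangle&\ge0,\\
\langle Tx-Ty,(Jx-JTx)-(Jy-JTy)\rangle&\ge0,\\
\langle (x-Tx)-(y-Ty),JTx-JTy\rangle&\ge0
\end{aligned}
$$
for all $x,y\in C$. The function $V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$\bigl|\|x\|-\|y\|\bigr|\le V(x,y)^{1/2}\le\|x\|+\|y\|,\tag{2.1}$$
$$V(x,y)+V(y,x)=2\langle x-y,Jx-Jy\rangle,\tag{2.2}$$
$$V(x,y)=V(x,z)+V(z,y)+2\langle x-z,Jz-Jy\rangle.\tag{2.3}$$
For a nonempty closed convex set $C$, the generalized projection $\Pi_Cu$ is the unique minimizer of $V(\cdot,u)$ on $C$, and $V(C,u)$ is the minimum. We denote the metric projection by $P_C$ and the normal cone operator by $N_C$.

**Lemma 2.1 (Xu [25]; see also [10, Theorems 2.6–2.8]).** *For each $r>0$, there is a continuous, strictly increasing, convex function $g_r$ on $[0,2r]$ with $g_r(0)=0$ such that*
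$$\|\alpha x+(1-\alpha)y\|^2\le\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)g_r(\|x-y\|)$$
*for $x,y\in B_r$ and $\alpha\in[0,1]$. Consequently, $g_r(\|x-y\|)\le V(x,y)$. If $E$ is also uniformly smooth, there are functions $\overline g_r$ and $g_r^*$ of the same kind such that*
$$g_r^*(\|Jx-Jy\|)\le V(x,y)\le\overline g_r(\|x-y\|)\qquad(x,y\in B_r).$$

For such a function $g$ and $s\ge0$, we put $g^{-1}(s)=\max\{t\in[0,2r]:g(t)\le s\}$. Then $g^{-1}$ is continuous, nondecreasing, and concave, and $g^{-1}(0)=0$.

We use the following facts on monotone operators $A\subset E\times E^*$; see [3, 18, 19].

1. $A$ is maximal if and only if $\operatorname{ran}(J+A)=E^*$.
2. If $A$ is maximal, then $\overline{\operatorname{ran}A}$ is convex and each set $A^{-1}a$ is closed and convex. If, in addition, $\operatorname{dom}A$ is bounded, then $\operatorname{ran}A=E^*$.
3. If $C$ is nonempty, closed, and convex and $B:C\to E^*$ is monotone and hemicontinuous, then $B+N_C$ is maximal monotone.

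For a maximal monotone $A$, let $v_A\in E$ be the vector such that $Jv_A$ is the unique element of least norm in $\overline{\operatorname{ran}A}$, and let $Z_A=A^{-1}Jv_A$. The optimality condition for $Jv_A$ is
$$\langle v_A,a\rangle\ge\|v_A\|^2\qquad(a\in\operatorname{ran}A).\tag{2.4}$$

The next lemma is Kimura's argument [13], in the form used in [10], with one additional real variable. Put $\Phi(z,t)=V(z,u)+t$.

**Lemma 2.2.** *Let $\{D_n\}$ be a decreasing sequence of nonempty closed convex subsets of $E\times[0,\infty[$ such that $\mu_n=\inf_{D_n}\Phi$ is bounded. Suppose that $(z_n,t_n)\in D_n$ and $\Phi(z_n,t_n)\le\mu_n+\delta_n$ for $n\ge2$. Then $\Phi$ has a minimizer $(\zeta,\tau)$ on $\bigcap_nD_n$, and*
$$\limsup_n\|z_n-\zeta\|\le g_r^{-1}(\delta_0)$$
*whenever $B_r$ contains $\zeta$ and $\{z_n\}$.*

*Proof.* Let $\mu=\lim_n\mu_n$. By reflexivity, the decreasing sets $\{p\in D_n:\Phi(p)\le\mu\}$ are nonempty and weakly compact. A common point $(\zeta,\tau)$ minimizes $\Phi$ on $\bigcap_nD_n$, with value $\mu$. For $\alpha\in\,]0,1[$, evaluating $\Phi$ at $\alpha(\zeta,\tau)+(1-\alpha)(z_n,t_n)\in D_n$ gives
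$$\mu_n\le\alpha\mu+(1-\alpha)(\mu_n+\delta_n)-\alpha(1-\alpha)g_r(\|z_n-\zeta\|).$$
Hence $\alpha\limsup_ng_r(\|z_n-\zeta\|)\le\delta_0$. Letting $\alpha\to1$ proves the estimate. $\square$

## 3. Approximation lemmas for maximal monotone operators

In this section, $A$ is maximal monotone, $v=v_A$, and $Z=Z_A$. We fix a closed convex set $C\supset\operatorname{dom}A$ such that $C-tv\subset C$ for all $t\ge0$.

Let $x_1\in C_1=C$, and consider the scheme
$$
\begin{aligned}
C_{n+1}&=\{z\in C_n:\langle y_n-z,a_n\rangle\ge0\},\\
x_{n+1}&\in\{z\in C_{n+1}:V(z,u)\le V(C_{n+1},u)+\delta_{n+1}\},
\end{aligned}\tag{3.1}
$$
where $y_n\in E$ and $a_n\in\operatorname{ran}A$. The scheme stops if $C_{n+1}$ is empty. The numbers $\rho_n=V(C_n,u)^{1/2}$ are nondecreasing, and (2.1) gives
$$\rho_n-\|u\|\le\|x_n\|\le\rho_n+\|u\|+\sqrt{\delta_n}\qquad(n\ge2).\tag{3.2}$$
Thus, if the scheme does not stop, either $\{x_n\}$ is bounded or $\|x_n\|\to\infty$. In the latter case,
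$$p_n\in C_n,\quad\limsup_n\frac{\|p_n\|}{\rho_n}\le1\quad\Longrightarrow\quad\frac{\|x_n-p_n\|}{\rho_n}\to0.\tag{3.3}$$
Indeed, $(x_n+p_n)/2\in C_n$ has norm at least $\rho_n-\|u\|$, and $E$ is uniformly convex.

We assume that $\langle x_1-y_1,a_1\rangle\ge0$ and that, for a nondecreasing positive sequence $\{c_n\}$,
$$\langle x_1-y_n,a_n\rangle\le-\langle y_n,a\rangle+c_n(1+\|z\|+\|a\|)^2\qquad\text{for all }(z,a)\in A.\tag{3.4}$$
Put
$$L_n=\max_{i\le n}\langle x_1-y_i,a_i\rangle\ge0,$$
and let $j(n)$ be an index attaining the maximum. Define
$$
\begin{aligned}
b_n&=\|x_n\|-\|x_1\|-2\|u\|-\sqrt{\delta_n},\\
Y_n&=\max\{1,\|x_n\|,\|y_1\|,\dots,\|y_n\|\},\\
s_n&=\min\{\|a_1\|,\dots,\|a_n\|,L_n/b_n\},\\
v_n&=-\frac{s_n}{Y_n}\,y_{j(n)},\qquad
\kappa_n=2s_n\Bigl(\Bigl|s_n-\frac{L_n}{Y_n}\Bigr|+\frac{c_n}{Y_n}\Bigr).
\end{aligned}\tag{3.5}
$$
The entry $L_n/b_n$ is omitted if $b_n\le0$. If $C_n$ is empty, we set $v_n=0$ and $\kappa_n=0$ from that index on. These quantities are computed without knowledge of $v$ or $Z$. Finally, let
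$$\Omega(z)=2(1+\|a_1\|+\|u\|)^2+2V(z,u).$$
By (2.1), $\Omega(z)\ge(1+\|z\|+\|a_1\|)^2$.

**Lemma 3.1.** *Under these assumptions, $V(v_n,v)\le\kappa_n\Omega(z)$ for all $n$ and all $z\in Z$. Moreover,*
$$v_n\to v\quad\text{and}\quad\kappa_n\to0\tag{3.6}$$
*in each of the following cases.*

*(i) The scheme stops. In this case $v=0$.*

*(ii) The scheme does not stop, $\{y_n\}$ and $\{c_n\}$ are bounded, and $a_n\to0$.*

*(iii) $\|x_n\|\to\infty$, $\sup_n(\|y_n\|-\|x_n\|)<\infty$, and $c_n/\|x_n\|\to0$. In this case, we also have*
$$-\frac{L_n}{\|x_n\|^2}\,x_n\to v,\qquad\text{and}\qquad\frac{x_n}{\|x_n\|}\to-\frac v{\|v\|}\ \text{ if }v\ne0.\tag{3.7}$$

*Proof.* Suppose first that $v\ne0$, and put $p_n=x_1-L_nv/\|v\|^2\in C$. By (2.4),
$$\langle y_i-p_n,a_i\rangle\ge-\langle x_1-y_i,a_i\rangle+L_n\ge0\qquad(i\le n).$$
Hence $p_n\in C_{n+1}$, and the scheme does not stop. This proves (i). It also gives $\rho_n\le\|x_1\|+\|u\|+L_n/\|v\|$, so that $\|v\|b_n\le L_n$ by (3.2) and $b_1\le0$. The last inequality is trivial if $v=0$. Since $a_i\in\operatorname{ran}A$, we obtain $\|v\|\le s_n$ in both cases.

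Applying (3.4) at the index $j(n)$, we get
$$\langle v_n,a\rangle\ge\frac{s_n}{Y_n}\bigl(L_n-c_n(1+\|z\|+\|a\|)^2\bigr)\qquad((z,a)\in A).\tag{3.8}$$
For $z\in Z$, take $a=Jv$. Since $\|v_n\|\le s_n$, $\|v\|\le s_n\le\|a_1\|$, and $\Omega\ge1$,
$$V(v_n,v)\le2s_n^2-\frac{2s_n}{Y_n}\bigl(L_n-c_n\Omega(z)\bigr)\le\kappa_n\Omega(z).$$
After a stop, this estimate holds because $v_n=v=0$.

In case (ii), $s_n\to0$, $\{L_n\}$ is bounded, and $Y_n\ge1$. Thus $v=0$ and (3.6) holds.

In case (iii), (3.2) yields $\|x_n\|/\rho_n\to1$, $b_n/\rho_n\to1$, and $Y_n/\rho_n\to1$. By (3.4), $\limsup_nL_n/\rho_n\le\|a\|$ for every $a\in\operatorname{ran}A$. Together with $\|v\|b_n\le L_n$, this shows that
$$L_n/\rho_n\to\|v\|.$$
Therefore $s_n\to\|v\|$ and $\kappa_n\to0$. By (3.8), $\liminf_n\langle v_n,a\rangle\ge\|v\|^2$ for every $a\in\operatorname{ran}A$. As $\{v_n\}$ is bounded, the same is true for $a=Jv$. Hence $V(v_n,v)\to0$, and $v_n\to v$.

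If $v=0$, then (3.7) follows from $L_n/\|x_n\|\to0$. If $v\ne0$, then $p_n/\rho_n\to-v/\|v\|$, and (3.3) gives $x_n/\rho_n\to-v/\|v\|$. This proves (3.7). $\square$

The error bound for $v_n$ involves the unknown number $\Omega(z)$. To use it, we let the sets shrink in $E\times\mathbb R$, where the last coordinate bounds $\Omega(z)^2$. Assume that $E$ is uniformly smooth, and put
$$\eta_n=\frac1n+(g^*_{1+\|a_1\|})^{-1}(\kappa_n),\qquad D_1=\{(z,t)\in C\times\mathbb R:t\ge\Omega(z)^2\}.$$
Fix $\theta\in\{0,1\}$ and $(z_1,t_1)\in D_1$, and let
$$
\begin{aligned}
&D_{n+1}=\Bigl\{(z,t)\in D_n:\langle w_n-z,Jh_n-Jk_n\rangle+\frac\theta2V(k_n,h_n)+\eta_n(1+\|w_n\|)t\ge0\Bigr\},\\
&(z_{n+1},t_{n+1})\in D_{n+1},\qquad\Phi(z_{n+1},t_{n+1})\le\inf\nolimits_{D_{n+1}}\Phi+\delta_{n+1}.
\end{aligned}\tag{3.9}
$$
Each $D_n$ is closed and convex, and it is nonempty because all $\eta_i$ are positive. We require of the points $w_n,h_n,k_n\in E$ that $z_n-w_n=h_n-k_n$, that $\{h_n\}$ and $\{k_n\}$ be bounded whenever $\{z_n\}$ is, and that
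$$\langle w_n-z,Jh_n-Jk_n+Jv_n-a\rangle\ge-\frac\theta2V(k_n,h_n)\qquad((z,a)\in A).\tag{3.10}$$
Approximate monotonicity inequalities of this kind are used in the hybrid method of Solodov and Svaiter [20].

**Lemma 3.2.** *In this setting, suppose that (3.6) holds.*

*(i) If $Z\ne\varnothing$, then $\{(z_n,t_n)\}$ is bounded, and $d=\limsup_n\|Jh_n-Jk_n\|$ satisfies*
$$(1-\theta/2)\,g_r^*(d)\le d\,g_r^{-1}(\delta_0)$$
*for all sufficiently large $r$.*

*(ii) If $\delta_0=0$ and $Z\ne\varnothing$, then $z_n\to\Pi_Zu$. If $\delta_0=0$ and $Z=\varnothing$, then $t_n\to\infty$.*

*Proof.* Write $d_n=Jh_n-Jk_n$, and let $z\in Z$. Lemmas 2.1 and 3.1 and the concavity of the inverse function give $\|Jv_n-Jv\|\le\eta_n\Omega(z)$. Also, $\|w_n-z\|\le(1+\|w_n\|)\Omega(z)$. Thus (3.10) with $a=Jv$ shows that
$$(z,\Omega(z)^2)\in\bigcap\nolimits_nD_n\qquad(z\in Z).\tag{3.11}$$
In particular, $\mu_n=\inf_{D_n}\Phi$ is bounded if $Z\ne\varnothing$.

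Now suppose only that $\{\mu_n\}$ is bounded. Then $\{z_n\}$, $\{t_n\}$, $\{h_n\}$, $\{k_n\}$, and $\{w_n\}$ are bounded. Take $(\zeta,\tau)$ from Lemma 2.2, and let $B_r$ contain $\zeta$ and all $z_n,h_n,k_n$. By (2.2) and $(\zeta,\tau)\in D_{n+1}$,
$$
\begin{aligned}
(1-\theta/2)g_r^*(\|d_n\|)&\le\tfrac12V(h_n,k_n)+\tfrac{1-\theta}2V(k_n,h_n)\\
&=\langle z_n-w_n,d_n\rangle-\tfrac\theta2V(k_n,h_n)\\
&\le\|z_n-\zeta\|\,\|d_n\|+\eta_n(1+\|w_n\|)\tau.
\end{aligned}
$$
Since $\eta_n\to0$, the estimate in (i) follows.

If also $\delta_0=0$, then $z_n\to\zeta$ and $d_n\to0$. By (2.2), $V(k_n,h_n)\to0$, so $h_n-k_n\to0$ and $w_n\to\zeta$. Passing to the limit in (3.10) gives $\langle\zeta-z,Jv-a\rangle\ge0$ for all $(z,a)\in A$. Hence $\zeta\in Z$ by maximality. By (3.11),
$$V(\zeta,u)+\Omega(\zeta)^2\le\Phi(\zeta,\tau)\le V(z,u)+\Omega(z)^2\qquad(z\in Z).$$
As $\Omega$ is a positive increasing function of $V(\cdot,u)$, we conclude that $\zeta=\Pi_Zu$.

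Finally, if $\delta_0=0$ and $Z=\varnothing$, the preceding argument forces $\mu_n\to\infty$. Since $\Phi(z,t)\le2t$ on $D_1$, we get $t_n\to\infty$. $\square$

## 4. Approximation theorems for mappings of type (P)

Let $C$ be a nonempty closed convex subset of $E$, and let $T:C\to E$ be of type (P). Put $B=J(I-T)$ and $A=B+N_C$.

**Lemma 4.1.** *The mapping $T$ is continuous, and $A$ is maximal monotone. For $v=v_A$ and $Z=Z_A$, we have $C-tv\subset C$ for all $t\ge0$, and the following hold.*

*(i) If $F(T)\ne\varnothing$, then $v=0$ and $Z=F(T)$.*

*(ii) If $C$ is bounded, then $v=0$ and $Z=F(P_CT)\ne\varnothing$.*

*(iii) If $T(C)\subset C$, then $\|v\|=\inf_{x\in C}\|x-Tx\|$, and $Z=\{x\in C:x-Tx=v\}$ is the set of points attaining this infimum.*

*Proof.* For $x,z\in C$, the definition of type (P), (2.1), and (2.2) give
$$\langle x-z,Bx-Bz\rangle\ge\langle(x-Tx)-(z-Tz),Bx-Bz\rangle\ge(\|Bx\|-\|Bz\|)^2.\tag{4.1}$$
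Since $(\beta-\alpha)^2\ge(\beta-3\alpha)(\beta+\alpha)$ for real $\alpha,\beta$, it follows that
$$\|Bz\|\le\|z-x\|+3\|Bx\|.\tag{4.2}$$
Thus the middle term of (4.1) tends to $0$ as $z\to x$, and $T$ is continuous by (2.2) and Lemma 2.1. Therefore $B$ is monotone and hemicontinuous, and $A$ is maximal monotone.

If $\nu\in N_C(x)$, then $Bx+s\nu\in\operatorname{ran}A$ for all $s>0$, so $\langle v,\nu\rangle\ge0$ by (2.4). Given $z\in C$ and $t\ge0$, take $x=P_C(z-tv)$ and $\nu=J(z-tv-x)\in N_C(x)$. Then
$$\|\nu\|^2=\langle z-x,\nu\rangle-t\langle v,\nu\rangle\le0,$$
so $z-tv\in C$.

(i) Clearly $v=0$ and $F(T)\subset Z$. If $z\in Z$ and $p\in F(T)$, then $-Bz\in N_C(z)$ and (4.1) give $\|Bz\|^2\le\langle z-p,Bz\rangle\le0$.

(ii) The operator $A$ is surjective. Moreover, $0\in Az$ means $J(Tz-z)\in N_C(z)$, that is, $z=P_CTz$.

(iii) If $a\in Ax$, then $Tx\in C$ implies $\langle x-Tx,a\rangle\ge\|x-Tx\|^2$. Hence $\|Bx\|\le\|a\|$. The assertions follow from $Bx\in Ax$ and the uniqueness of the element of least norm. $\square$

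We call $v$ the *minimal displacement vector* of $T$, and the points of $Z$ its *generalized fixed points*. In case (ii) they are the best approximation points in the sense of Fan [8]; for their existence for type (P), see also [2].

**Theorem 4.2.** *Let $E$ be a smooth and uniformly convex Banach space, $C$ a nonempty closed convex subset of $E$, and $T:C\to E$ a mapping of type (P) with minimal displacement vector $v$. Let $K\in\,]0,\infty[$, and let $\{\delta_n\}$ be a bounded nonnegative sequence with upper limit $\delta_0$. Given $u\in E$ and $x_1\in C_1=C$, define*
$$
\begin{aligned}
a_n&=J(x_n-Tx_n),\qquad y_n=x_n-\frac{x_n-Tx_n}{\max\{1,\|a_n\|/K\}},\\
C_{n+1}&=\{z\in C_n:\langle y_n-z,a_n\rangle\ge0\},\\
x_{n+1}&\in\{z\in C_{n+1}:V(z,u)\le V(C_{n+1},u)+\delta_{n+1}\}.
\end{aligned}
$$
*Then exactly one of the following cases occurs.*

*(a) Some $C_n$ is empty. Then $F(T)=\varnothing$ and $v=0$.*

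*(b) The sequence $\{x_n\}$ is infinite and bounded. Then $C_0=\bigcap_nC_n$ is nonempty, and*
$$\limsup_n\min\{\|x_n-Tx_n\|,K\}\le g_r^{-1}(\delta_0)$$
*whenever $B_r$ contains $\{x_n\}$ and $\Pi_{C_0}u$. If $\delta_0=0$, then $F(T)\ne\varnothing$ and $x_n\to\Pi_{F(T)}u$.*

*(c) $\|x_n\|\to\infty$. Then $F(T)=\varnothing$ and, with $L_n=\max_{i\le n}\langle x_1-y_i,a_i\rangle$,*
$$-\frac{L_n}{\|x_n\|^2}\,x_n\to v.$$
*If $v\ne0$, then $x_n/\|x_n\|\to-v/\|v\|$.*

*In particular, (b) occurs if $F(T)\ne\varnothing$, and (c) occurs if $v\ne0$ and $\delta_0=0$.*

*Proof.* The three cases are exhaustive by (3.2). For $p\in F(T)$, we have
$$\langle y_n-p,a_n\rangle\ge\langle Tx_n-p,a_n\rangle\ge0.$$
Thus $F(T)\subset C_n$ for all $n$, and $F(T)\ne\varnothing$ implies (b).

We next verify the assumptions of Section 3. Clearly $\langle x_1-y_1,a_1\rangle\ge0$ and $\|x_n-y_n\|\le K$. Let $(z,a)\in A$, and put
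$$S=1+K+\|x_1\|+\|a_1\|+\|z\|+\|a\|,\qquad\beta=\|Bz\|.$$
By (4.2), $\beta\le3S$. Since $a-Bz\in N_C(z)$, (4.1) yields
$$\langle z-x_n,a_n\rangle\le\langle z-x_n,a\rangle-(\|a_n\|-\beta)^2.$$
Consequently,
$$
\begin{aligned}
\langle x_1-y_n,a_n\rangle&\le\langle z-x_n,a\rangle-(\|a_n\|-\beta)^2+S\|a_n\|\\
&\le-\langle y_n,a\rangle+(\|z\|+K)\|a\|+S\beta+S^2/4\\
&\le-\langle y_n,a\rangle+4S^2.
\end{aligned}
$$
Hence (3.4) holds with the constant sequence
$$c_n=4(1+K+\|x_1\|+\|a_1\|)^2.\tag{4.3}$$
The assertions in (a) and (c) now follow from Lemma 3.1.

In case (b), apply Lemma 2.2 to $C_n\times\{0\}$. It shows that $C_0\neq\varnothing$ and that $\zeta=\Pi_{C_0}u$ satisfies $\limsup_n\|x_n-\zeta\|\le g_r^{-1}(\delta_0)$. Since $\zeta\in C_{n+1}$,
$$\|a_n\|\min\{\|a_n\|,K\}=\langle x_n-y_n,a_n\rangle\le\|x_n-\zeta\|\,\|a_n\|,$$
which proves the estimate. If $\delta_0=0$, then $x_n\to\zeta$ and $x_n-Tx_n\to0$, so $\zeta\in F(T)$ by continuity. As $F(T)\subset C_0$, we have $\zeta=\Pi_{F(T)}u$. $\square$

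Under the hypotheses of Theorem 1.1, (4.1) gives $\|x-Tx\|\le\operatorname{diam}C$ on $C$. For $K\ge\operatorname{diam}C$ we therefore have $y_n=Tx_n$, and case (b) is Theorem 1.1 with the same scheme and the same estimate. We make no claim about (c) for uncapped cuts of type (P).

**Theorem 4.3.** *In the setting of Theorem 4.2, let $E$ be uniformly smooth as well, and let $Z$ be the set of generalized fixed points of $T$. Suppose that $\delta_0=0$ or that case (b) does not occur. Define $v_n$ and $\kappa_n$ by (3.5) and (4.3), and generate $\{(z_n,t_n)\}$ by (3.9) with $\theta=1$ and*
$$w_n=\operatorname*{argmin}_{w\in C}V(w-Tz_n,v_n),\qquad h_n=z_n-Tz_n,\qquad k_n=w_n-Tz_n.$$
*Then $v_n\to v$. If $Z\ne\varnothing$, then $d=\limsup_n\|Jh_n-Jk_n\|$ satisfies $g_r^*(d)\le2d\,g_r^{-1}(\delta_0)$ for all sufficiently large $r$. Moreover, if $\delta_0=0$, then $\{z_n\}$ converges strongly to $\Pi_Zu$ when $Z\ne\varnothing$, and $t_n\to\infty$ when $Z=\varnothing$.*

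*Proof.* By Theorem 4.2, one of the cases of Lemma 3.1 applies, so (3.6) holds. We have $z_n-w_n=h_n-k_n$. If $\{z_n\}$ is bounded, then so is $\{h_n\}$ by (4.2), and so is $\{k_n\}$ because $V(k_n,v_n)\le V(h_n,v_n)$.

It remains to check (3.10). The optimality of $w_n$ means that $Jv_n-Jk_n\in N_C(w_n)$. Let $(z,a)\in A$ and $h=z-Tz$, so that $a-Jh\in N_C(z)$. Using the monotonicity of $N_C$, the definition of type (P), and (2.3), in this order, we obtain
$$
\begin{aligned}
\langle w_n-z,Jh_n-Jk_n+Jv_n-a\rangle&\ge\langle w_n-z,Jh_n-Jh\rangle\\
&\ge\langle k_n-h,Jh_n-Jh\rangle\\
&=\tfrac12\bigl(V(k_n,h)+V(h,h_n)-V(k_n,h_n)\bigr)\\
&\ge-\tfrac12V(k_n,h_n).
\end{aligned}
$$
The conclusion follows from Lemma 3.2. $\square$

The only exact minimization in this scheme is the one defining $w_n$, and it is over the fixed set $C$. If $C=E$, then $w_n=Tz_n+v_n$ and $d=\limsup_n\|J(z_n-Tz_n)-Jv\|$.

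## 5. Approximation theorem for mappings of type (Q)

Let $T:E\to E$ be of type (Q). The operator
$$A=\{(Tx,Jx-JTx):x\in E\}$$
is monotone and satisfies $\operatorname{ran}(J+A)=E^*$, so it is maximal. Put $v=v_A$ and $Z=Z_A$. Then $A^{-1}0=F(T)$ and $\|v\|=\inf_x\|Jx-JTx\|$. The set $Z$ is the image under $T$ of the set of points attaining this infimum.

**Theorem 5.1.** *Let $E$ be a uniformly smooth and uniformly convex Banach space, and let $T:E\to E$ be of type (Q). Generate $\{x_n\}$ by (3.1) with $C=E$, $y_n=Tx_n$, and $a_n=Jx_n-JTx_n$. Then every $C_n$ is nonempty, and exactly one of the following cases occurs.*

*(i) The sequence $\{x_n\}$ is bounded. Then*
$$\limsup_n\|x_n-Tx_n\|\le g_r^{-1}(\overline g_r(g_r^{-1}(\delta_0)))$$
*for all sufficiently large $r$. If $\delta_0=0$, then $F(T)\ne\varnothing$ and $x_n\to\Pi_{F(T)}u$.*

*(ii) $\|x_n\|\to\infty$. Then $F(T)=\varnothing$ and (3.7) holds.*

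*Suppose further that $\delta_0=0$ or that (ii) occurs. Use $c_n=1+(1+\|x_1\|)\max_{i\le n}\|a_i\|$ in (3.5), and generate $\{(z_n,t_n)\}$ by (3.9) with*
$$\theta=0,\qquad h_n=z_n,\qquad k_n=w_n=TJ^{-1}(Jz_n+Jv_n).$$
*Then $v_n\to v$ and the conclusions of Lemma 3.2 hold. In particular, $z_n\to\Pi_Zu$ if $\delta_0=0$ and $Z\ne\varnothing$.*

*Proof.* From $\langle Tx-y_1,Jx-JTx-a_1\rangle\ge0$, we get
$$\|Tx\|^2\le\|Tx\|\|x\|+\|y_1\|(\|x\|+\|Tx\|)+\|a_1\|(\|Tx\|+\|y_1\|).$$
If $\|Tx\|>\max\{\|x\|,\|y_1\|\}$, division by $\|Tx\|$ gives
$$\|Tx\|\le\|x\|+2\|y_1\|+2\|a_1\|.\tag{5.1}$$
Otherwise (5.1) is trivial.

To see that $C_{n+1}\ne\varnothing$, we use the finite form of the Debrunner–Flor argument [7]. The matrix $m_{ij}=\langle y_i-y_j,a_i\rangle$, $i,j\le n$, satisfies $m_{ij}+m_{ji}\ge0$. Thus $\sum_{i,j}\lambda_im_{ij}\lambda_j\ge0$ for every probability vector $\lambda$. By the minimax theorem, some probability vector $\lambda$ satisfies $\sum_jm_{ij}\lambda_j\ge0$ for all $i$. Hence
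$$p_n=\sum\nolimits_{j\le n}\lambda_jy_j\in C_{n+1}.$$
Since $F(T)\subset C_n$ for all $n$, the existence of a fixed point implies (i).

We have $\langle x_1-y_1,a_1\rangle\ge0$. For $(z,a)\in A$, monotonicity gives
$$\langle x_1-y_n,a_n\rangle\le\langle z-y_n,a\rangle+\|x_1-z\|\,\|a_n\|,$$
so (3.4) holds with the stated $c_n$.

In case (ii), (5.1) and (3.2) show that $\limsup_n\|p_n\|/\rho_n\le1$. Choose $r$ such that $B_r$ contains $x_n/\rho_n$ and $y_n/\rho_n$ for all large $n$. By (2.2), $p_n\in C_{n+1}$, and (3.3),
$$g_r^*\Bigl(\frac{\|a_n\|}{\rho_n}\Bigr)\le\frac{\langle x_n-y_n,a_n\rangle}{\rho_n^2}\le\frac{\langle x_n-p_n,a_n\rangle}{\rho_n^2}\le2r\frac{\|x_n-p_n\|}{\rho_n}\to0.$$
Since $\rho_n$ is nondecreasing and tends to infinity, $c_n/\rho_n\to0$. Thus Lemma 3.1(iii) applies.

In case (i), let $\zeta$ be given by Lemma 2.2 for the sets $C_n\times\{0\}$. By (2.3) and $\zeta\in C_{n+1}$,
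$$g_r(\|x_n-y_n\|)\le V(y_n,x_n)\le V(\zeta,x_n)\le\overline g_r(\|x_n-\zeta\|)$$
for large $r$, which proves the estimate. If $\delta_0=0$, then $x_n\to\zeta$, $y_n\to\zeta$, and $a_n\to0$. The graph of $A$ is closed, so $\zeta\in F(T)$ and hence $\zeta=\Pi_{F(T)}u$. In this situation Lemma 3.1(ii) applies.

For the last part, we have now verified (3.6). The definition of $w_n$ gives $Jz_n-Jw_n+Jv_n\in Aw_n$, which implies (3.10) with $\theta=0$. The boundedness requirement follows from (5.1), and Lemma 3.2 applies. $\square$

## 6. Approximation theorem for mappings of type (R)

As in [10], we treat type (R) by duality. Let $E$ be uniformly smooth, and let $T:E\to E$ be of type (R). Then $T^*=JTJ^{-1}$ is of type (Q) on $E^*$ [2], and its associated operator is $\{(JTx,x-Tx):x\in E\}$.

Let $v$ be the element of least norm in the convex set $\overline{\operatorname{ran}(I-T)}$, and let $Z=\{Tx:x-Tx=v\}$. Then $JZ$ is closed and convex. If it is nonempty, $R_Z=J^{-1}\Pi_{JZ}J$ is the sunny generalized nonexpansive retraction onto $Z$ [16].

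**Theorem 6.1.** *Let $E$ be a uniformly smooth and uniformly convex Banach space, and let $T:E\to E$ be of type (R). Let $x_1\in C_1=E$ and*
$$
\begin{aligned}
C_{n+1}&=\{z\in C_n:\langle x_n-Tx_n,JTx_n-Jz\rangle\ge0\},\\
x_{n+1}&\in\{z\in C_{n+1}:V(u,z)\le\inf\nolimits_{y\in C_{n+1}}V(u,y)+\delta_{n+1}\}.
\end{aligned}
$$
*The sequence is well defined, and either it is bounded or $\|x_n\|\to\infty$. If it is bounded and $\delta_0=0$, then $F(T)\ne\varnothing$ and $x_n\to R_{F(T)}u$. If $\|x_n\|\to\infty$, then $F(T)=\varnothing$ and (3.7) holds with*
$$L_n=\max_{i\le n}\langle x_i-Tx_i,Jx_1-JTx_i\rangle.$$
*Moreover, let $\{z_n^*\}$ be the second sequence of Theorem 5.1 for $T^*$, $Ju$, and $\{Jx_n\}$. If $\delta_0=0$ and $Z\ne\varnothing$, then $J^{-1}z_n^*\to R_Zu$.*

*Proof.* The function $V$ of the space $E^*$ takes the value $V(u,z)$ at $(Jz,Ju)$. Hence $\{Jx_n\}$ and $\{JC_n\}$ follow the scheme of Theorem 5.1 for $T^*$ and $Ju$. The vector and the set associated with $T^*$ in Section 5 are $Jv$ and $JZ$. All assertions follow because $J^{-1}$ is homogeneous, continuous, and norm preserving. $\square$

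## 7. Sharp estimates in a Hilbert space

Let $H$ be a real Hilbert space, and let $T:H\to H$ be firmly nonexpansive with minimal displacement vector $v$. The scheme of Theorem 5.1 becomes $x_1\in C_1=H$ and
$$
\begin{aligned}
C_{n+1}&=\{z\in C_n:\langle Tx_n-z,x_n-Tx_n\rangle\ge0\},\\
x_{n+1}&\in\{z\in C_{n+1}:\|z-u\|^2\le d(u,C_{n+1})^2+\delta_{n+1}\}.
\end{aligned}\tag{7.1}
$$

**Theorem 7.1.** *If $\delta_0<4\|v\|^2$, then every sequence generated by (7.1) satisfies*
$$\liminf_n\frac{\|x_n\|}{\sqrt n}>0\qquad\text{and}\qquad\frac{x_n}{\|x_n\|}\to-\frac v{\|v\|}.$$
*If, in addition, $v\in\operatorname{ran}(I-T)$, then*
$$\Bigl\|\frac{x_n}{\|x_n\|}+\frac v{\|v\|}\Bigr\|=O(n^{-1/4}).$$

*Proof.* Put $\hat v=v/\|v\|$ and $\pi_n=P_{C_n}u$. We use the projection inequality
$$\|p-\pi_n\|^2\le\|p-u\|^2-\rho_n^2\qquad(p\in C_n).\tag{7.2}$$
Choose $\sqrt{\delta_0}<r<d<2\|v\|$, and put $\gamma=(r^2-\delta_0)/2$. Choose $\alpha\in\,]0,1[$ such that $c=\alpha((1-\alpha)d^2-r^2)$ is positive. Divide $[-r,r]$ into finitely many intervals of length at most $2\|v\|-d$.

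Let $n\ge2$ be so large that $\delta_i\le\delta_0+\gamma$ for $i\ge n$, and suppose that $\rho_{n+N}^2\le\rho_n^2+\gamma$. By (7.2), $\|x_i-\pi_n\|\le r$ for $n\le i\le n+N$. Let $i_1<\dots<i_M$ be those indices in this range for which $\langle x_i-\pi_n,\hat v\rangle$ lies in one given interval. Let $q_k$ be the point of $\operatorname{conv}\{x_{i_k},\dots,x_{i_M}\}$ nearest to $\pi_n$.

For $k<M$, write $x=x_{i_k}$, $a=x-Tx$, and $q=q_{k+1}$. Since $q\in C_{i_k+1}$, we have $\|a\|^2\le\langle x-q,a\rangle$, that is, $\|2a-(x-q)\|\le\|x-q\|$. By (2.4),
$$2\|v\|\le2\langle a,\hat v\rangle\le\langle x-q,\hat v\rangle+\|x-q\|\le2\|v\|-d+\|x-q\|.$$
Thus $\|x-q\|\ge d$. Comparing $q_k$ with $(1-\alpha)q+\alpha x$, we obtain
$$\|q_k-\pi_n\|^2\le(1-\alpha)\|q-\pi_n\|^2+\alpha r^2-\alpha(1-\alpha)d^2\le\|q_{k+1}-\pi_n\|^2-c.$$
Hence $M\le1+r^2/c$. Summing over the intervals, we find that $N<N_0$ for an integer $N_0$ independent of $n$. Therefore $\rho_{n+N_0}^2>\rho_n^2+\gamma$ for all large $n$. This proves the growth estimate, and Theorem 5.1 gives the convergence of the direction.

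If $v$ is attained, take $z\in Z$. By (5.1), there is a constant $c'$ with $\|y_i-z\|\le\rho_n+c'$ for all $i\le n$. Put $p_n=z-(\rho_n+c')\hat v$. Monotonicity and (2.4) give
$$\langle y_i-p_n,a_i\rangle\ge\langle y_i-z,v\rangle+(\rho_n+c')\|v\|\ge0\qquad(i\le n),$$
so $p_n\in C_n$. By (7.2), $\|p_n-\pi_n\|^2=O(\rho_n)$ and $\|x_n-\pi_n\|^2\le\delta_n$. Thus
$$\|x_n/\rho_n+\hat v\|=O(\rho_n^{-1/2})=O(n^{-1/4}),$$
and (3.2) completes the proof. $\square$

The constant $4$ cannot be increased, and the inequality must be strict.

**Example 7.2.** Let $\{e_n\}_{n\ge0}$ be an orthonormal basis, let $P$ be the orthogonal projection onto $e_0^\perp$, and let $Tx=x-e_0-Px/2$. Then $T$ is firmly nonexpansive and $v=e_0$. Take $u=0$ and $x_n=2e_n$. The $n$th cut is $\{z:\langle z,e_0+e_n\rangle\le0\}$, which contains $0$ and all $x_m$ with $m>n$. Hence this bounded sequence satisfies (7.1) with $\delta_n=4=4\|v\|^2$.

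Both exponents in Theorem 7.1 are also optimal.

**Theorem 7.3.** *There are a firmly nonexpansive mapping $T:\ell^2\to\ell^2$, whose minimal displacement vector $v$ is nonzero and attained, and a sequence satisfying (7.1) with $u=0$ and $\delta_n\to0$, such that*
$$\|x_n\|=O(\sqrt n)\qquad\text{and}\qquad\liminf_nn^{1/4}\Bigl\|\frac{x_n}{\|x_n\|}+\frac v{\|v\|}\Bigr\|>0.$$

*Proof.* Write $\ell^2=\mathbb Re\oplus H'$ with $\|e\|=1$, where $H'$ is the orthogonal sum of infinite-dimensional subspaces $H_0,H_1,\dots$. Fix unit vectors $e_j\in H_j$, and let $P$ be the orthogonal projection onto $H'$.

We construct blocks of pairs $(x,a)$ with $\langle a,e\rangle=-1$, where $a$ will be $x-Tx$. The cut of such a pair is $\{z:\langle z,-a\rangle\ge\lambda\}$, and its level is
$$\lambda=\|a\|^2-\langle x,a\rangle=1+\langle x,e\rangle-\varphi,\qquad\text{where }\varphi=\langle Px-Pa,Pa\rangle.$$
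Block $j$ depends on a number $r_j\ge r_0$. Below, $o(1)$ denotes a quantity tending to $0$ as $r_0\to\infty$, uniformly over all blocks. We fix $r_0$ sufficiently large.

*Step 1: construction.* The last point of block $j$ will have the form
$$\bar x_j=(r_j+\tfrac18+o(1))e+\omega_je_j,\qquad\tfrac12\sqrt{r_j}\le\omega_j\le\sqrt{r_j}.\tag{7.3}$$
Block $0$ has the single point $\bar x_0=(r_0+\frac18)e+\sqrt{r_0}\,e_0$. We pair $\bar x_j$ with
$$\bar a_j=-e+\varepsilon_je_j-\beta_je_{j+1},\qquad\varepsilon_j=2r_j^{-3/2},\quad\beta_j=(2r_j)^{-1/2}.$$
This pair has $\varphi=\varepsilon_j\omega_j-\varepsilon_j^2-\beta_j^2\in[0,2/r_j]$, so its level is $\bar\lambda_j=r_j+\frac98+o(1)$. Define
$$r_{j+1}=\frac{\bar\lambda_j}{1+\beta_j^2}=r_j+\tfrac58+o(1).$$

For block $j+1$, write $r=r_{j+1}$, $\beta=\beta_j$, $m=\lfloor r/200\rfloor$, and $X=r(e+\beta e_{j+1})$. Choose orthonormal vectors $f_1,\dots,f_m$ in $(\mathbb Re\oplus H_{j+1})\cap X^\perp$ such that
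$$f_1+\dots+f_m=\sqrt m\,\frac{\beta e-e_{j+1}}{\sqrt{1+\beta^2}}.$$
Then
$$\langle f_k,e\rangle=\frac\beta{\sqrt{m(1+\beta^2)}}=\frac{10+o(1)}r,\qquad\langle f_k,e_{j+1}\rangle=-\frac1{\sqrt{m(1+\beta^2)}}.$$
Define $\mu$ by $\mu r+\langle f_1,e\rangle/2=1$, and put
$$\sigma=2\mu^2\|X\|^2+\tfrac12=\tfrac52+o(1).$$
Let
$$x^k=X+\sigma(f_1+\dots+f_k)\quad(0\le k\le m),\qquad a^k=-\mu X-\tfrac12f_{k+1}\quad(0\le k<m).$$
Then $\langle a^k,e\rangle=-1$ and $\|a^k\|^2=\sigma/2$. As $k$ runs from $0$ to $m$, the number $\langle x^k,e\rangle$ increases from $r$ to $r+\frac18+o(1)$. Meanwhile $\langle x^k,e_{j+1}\rangle/\sqrt r$ decreases from $\frac1{\sqrt2}+o(1)$ to $\frac3{4\sqrt2}+o(1)$. Hence
$$\tfrac12\sqrt r\le\langle x^k,e_{j+1}\rangle\le\sqrt r,\tag{7.4}$$
and $\bar x_{j+1}=x^m$ has the form (7.3). For $k<m$, the level of $(x^k,a^k)$ is
$$\sigma/2+\mu\|X\|^2=r-\tfrac{13}4+o(1)\le r.$$
In particular, every pair has $\varphi\ge0$.

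*Step 2: the mapping.* We claim that any two pairs $(x,a)$ and $(x',a')$ satisfy
$$\Delta:=\langle x-x',a-a'\rangle-\|a-a'\|^2\ge0.$$
For two distinct pairs in the same block, neither of them last, $\Delta=\sigma/2-1/2>0$. If one of them is last, then $\Delta\ge\frac54-\frac18-\frac14+o(1)>0$. If $(x,a)=(\bar x_j,\bar a_j)$ and $(x',a')$ belongs to block $j+1$, then
$$\Delta=\varphi+\varphi'+\beta_j\langle Px'-2Pa',e_{j+1}\rangle\ge0$$
by (7.4) and $\|Pa'\|\le1$. In all remaining cases, $Px$ and $Pa$ are orthogonal to $Px'$ and $Pa'$, so $\Delta=\varphi+\varphi'\ge0$.

Together with $\varphi\ge0$, this shows that $Px\mapsto Pa$ and $0\mapsto0$ define a firmly nonexpansive mapping $S$ on a subset of $H'$. Applying the Kirszbraun–Valentine theorem [24] to $2S-I$, we extend $S$ to a firmly nonexpansive mapping of $H'$ into itself. Put
$$Tx=x+e-SPx.$$
Then $T$ is firmly nonexpansive, $x-Tx=a$ for each pair, and $v=-e$ is attained at $0$.

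*Step 3: the sequence.* Enumerate the points in their order of construction as $\{x_n\}$. Let $x_n=x^k$ belong to block $j+1$. This point lies on the boundaries of the cuts of $(\bar x_j,\bar a_j)$ and of $(x^i,a^i)$ for $i<k$. For any other earlier pair $(x,a)$, we have $\langle x^k,-a\rangle=\langle x^k,e\rangle\ge r_{j+1}$. The level of that pair is at most $r_j$, or it equals $\bar\lambda_i$ for some $i\le j-1$. In the latter case,
$$\bar\lambda_i=r_i+\tfrac98+o(1)<r_{i+2}\le r_{j+1}.$$
Hence $x_n\in C_n$.

Put $\alpha=r(1-2k\sigma\mu)$. Since $2m\sigma\mu=\frac1{40}+o(1)$, we have $\alpha\in[0,r]$. Let
$$y=x^k-\alpha\varepsilon_je_j=-\alpha\bar a_j-2\sigma\sum\nolimits_{i<k}a^i.$$
The point $x^k$ lies on the boundaries of all cuts in this sum. Thus every $z\in C_n$ satisfies $\langle z,y\rangle\ge\langle x^k,y\rangle=\|x^k\|^2$, and so
$$\|z\|^2\ge2\langle z,y\rangle-\|y\|^2\ge\|x^k\|^2-r_{j+1}^2\varepsilon_j^2.$$
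Therefore (7.1) holds with $\delta_n=r_{j+1}^2\varepsilon_j^2\to0$.

Finally, both $r_j$ and the length of block $j$ are of exact order $j$. For $x_n$ in block $j$, it follows that $n$ is of order $j^2$ and $\|x_n\|$ is of order $j$. By (7.4), $\langle x_n/\|x_n\|,e_j\rangle$ is of order $j^{-1/2}$, that is, $n^{-1/4}$. Since $v\perp e_j$, this proves the theorem. $\square$

## 8. Deduced results

Lemma 4.1 and Theorem 4.3 give the following result. Its first part has no solvability assumption.

**Corollary 8.1.** *Let $E$ be uniformly smooth and uniformly convex, let $C\subset E$ be nonempty, closed, and convex, and let $T:C\to E$ be of type (P). Suppose that $\delta_n\to0$, and generate $\{z_n\}$ as in Theorem 4.3.*

*(i) If $C$ is bounded, then $\{z_n\}$ converges strongly to $\Pi_{F(P_CT)}u$.*

*(ii) If $T(C)\subset C$ and the set $M$ of minimizers of $\|x-Tx\|$ on $C$ is nonempty, then $\{z_n\}$ converges strongly to $\Pi_Mu$.*

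We conclude with the zero point problem for a maximal monotone operator $A\subset E\times E^*$. For $\lambda>0$, the resolvent $Q_\lambda=(J+\lambda A)^{-1}J$ is defined on $E$ and is of type (Q). The operator associated with it in Section 5 is $\lambda A$. Since $v_{\lambda A}=\lambda v_A$ and $Z_{\lambda A}=Z_A$, Theorem 5.1 yields the following.

**Theorem 8.2.** *Let $E$ be uniformly smooth and uniformly convex, let $A\subset E\times E^*$ be maximal monotone, and let $\lambda>0$ and $\delta_n\to0$. Generate $\{x_n\}$ and $\{(z_n,t_n)\}$ as in Theorem 5.1 with $T=Q_\lambda$.*

*(i) If $A^{-1}0\ne\varnothing$, then $x_n\to\Pi_{A^{-1}0}u$. Otherwise $\|x_n\|\to\infty$, and $-L_nJx_n/(\lambda\|x_n\|^2)$ converges strongly to the element of least norm in $\overline{\operatorname{ran}A}$.*

*(ii) If this element belongs to $\operatorname{ran}A$, then $z_n\to\Pi_{Z_A}u$. Otherwise $t_n\to\infty$.*
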